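\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\LLL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp law of large numbers\\for predicting several steps ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note finds the asymptotically optimal constants
  in Vovk's law of large numbers
  for predicting $N$ random variables with values in $[-1,1]$ at horizon $K$.
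  The cumulative error reaches $q\sqrt{K(N+65K)}+8K$
  with probability at most $2\bar\Phi(q)$, twice the Gaussian tail.
  This probability is attained in the limit $N/K\to\infty$ for every $q>0$.
  We also find the next term:
  the best possible threshold is $q\sqrt{K(N+(2/9+o(1))K\ln(N/K))}$,
  uniformly in $K$.
  The upper bounds carry over to decision making with a limited impact horizon.
\end{abstract}

\section{Introduction}

Suppose that adapted random variables $Y_1,\dots,Y_N$ with values in $[-1,1]$
are forecast $K$ steps in advance by their conditional expectations.
The cumulative error of the forecasts is
\begin{equation}\label{eq:S}
  S:=\sum_{n=1}^N\bigl(Y_n-\E(Y_n\mid\FFF_{n-K})\bigr).
\end{equation}
Vovk \cite[Theorem~1]{Vovk} proved that
\begin{equation}\label{eq:Vovk}
  \P\left(|S|\ge\sqrt{8K(N+K)\ln(2/\epsilon)}\right)<\epsilon.
\end{equation}
He showed that this threshold has the right order of magnitude,
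remarked that 8 can be brought close to 2 for small $\epsilon$,
and asked for the optimal constants and for tighter lower bounds.

Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and survival function,
and define $q_\epsilon$ by $2\bar\Phi(q_\epsilon)=\epsilon$.
By the reflection principle,
Brownian motion reaches $q_\epsilon$ by time 1 with probability $\epsilon$.
We will show that, for each $\epsilon\in(0,1)$,
the infimum of the thresholds $x$ for which $\P(S\ge x)\le\epsilon$ is guaranteed equals
\begin{equation}\label{eq:answer}
  q_\epsilon\sqrt{K\left(N+\left(\frac29+o(1)\right)K\ln\frac NK\right)}
\end{equation}
as $N/K\to\infty$, uniformly in $K$.
The leading constant $q_\epsilon$ is achieved by an explicit inequality
valid for all $N$, $K$, and $\epsilon$.

Known methods already give more than \eqref{eq:Vovk}.
Splitting \eqref{eq:S} by the residue of $n$ modulo $K$, as Vovk does,
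represents $S/K$ as the average of $K$ martingales of length at most $\lceil N/K\rceil$.
By Jensen's inequality, $S/K$ inherits their bounds on expectations of convex functions;
this device is due to Hoeffding \cite[Section~5]{Hoeffding} (see also \cite{Janson}).
Exponential functions bound $\P(S\ge r\sqrt{K(N+K)})$ by $e^{-r^2/2}$,
and Pinelis's comparison theorem \cite{Pinelis} bounds it by $5.7\,\bar\Phi(r)$.
At the one-sided level $0.05$,
the limiting coefficient of $\sqrt{KN}$ is $4.90$ for Vovk's theorem,
$2.45$ and $2.38$ for these two bounds, and $1.96$ in \eqref{eq:answer}.
No choice of a convex function closes the gap (Remark~\ref{rem:convex}).

The closest exact results concern $K=1$.
When all forecasts are zero,
the worst case was found by Dzindzalieta \cite{Dzindzalieta}
and, for integer thresholds, by Kato \cite{Kato},
who also computed its Brownian limit.
Storopoli \cite{Storopoli} obtains a similar factor of 2
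in a one-step-ahead problem where the sum of the forecasts is prescribed.
Like these papers, we use the classical method of Bellman functions
(see, e.g., \cite{Osekowski}).
The new ingredients are a way of sharing one barrier among $K$ overlapping forecasts
and an analysis of the gain from nonzero forecasts.
The latter produces the logarithm in \eqref{eq:answer},
which appears to be new even for $K=1$.

The explicit inequality is proved in Section~\ref{sec:inequality}.
Section~\ref{sec:asymptotic} states the two halves of \eqref{eq:answer}
and finds the limiting worst case for $|S|$.
Section~\ref{sec:decision} is about decision making,
and Section~\ref{sec:conclusion} lists what remains open.
The proof of \eqref{eq:answer} is in Appendix~\ref{app:proofs}.

\section{An inequality with the optimal leading constant}
\label{sec:inequality}

Throughout, $(\FFF_n)_{n\in\Z}$ is a filtration on a probability space $(\Omega,\FFF,\P)$,
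$N$ and $K$ are positive integers, and $m:=N/K$.
Each $Y_n$ is $\FFF_n$-measurable with $|Y_n|\le1$,
and $S$ is defined by \eqref{eq:S}.
These are the assumptions of \eqref{eq:Vovk}.

\begin{theorem}\label{thm:main}
  For all $N$, $K$, and $\epsilon\in(0,1)$,
  \begin{align}
    \P\left(S\ge q_\epsilon\sqrt{K(N+65K)}+8K\right)&\le\epsilon,
    \label{eq:one-sided}\\
    \P\left(|S|\ge q_{\epsilon/2}\sqrt{K(N+65K)}+8K\right)&\le\epsilon.
    \label{eq:two-sided}
  \end{align}
\end{theorem}

At any time, $K$ forecasts are waiting for their outcomes.
The idea of the proof is to give each of them a share
of the remaining distance to the threshold
and to redistribute the shares whenever one becomes negative.
Redistribution costs nothing
if the $K$ Bellman functions have a common slope at the barrier.

For $z\in[-1,1]$, set
\[
  T_zf(y):=\frac{1+z}{2}f(y+z-1)+\frac{1-z}{2}f(y+z+1).
\]
This is the value at $y$ of the chord of $f$ over $[y+z-1,y+z+1]$.
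It is also $\E f(y-(X-z))$ for a $\{-1,1\}$-valued $X$ with mean $z$.
Notice that $T_1f=f$.

\begin{lemma}\label{lem:sharing}
  Let functions $f_t:\R\to[0,\infty)$, $t\ge0$, have the following properties.
  \begin{itemize}
  \item[(a)]
    Each $f_t$ is convex and nonincreasing,
    and on $(-\infty,2]$ it coincides with an affine function $\ell_t(y)=1-k_ty$.
  \item[(b)]
    For $y\ge0$, $f_t(y)$ is nondecreasing in $t$.
  \item[(c)]
    For $t'\le t$, let $f_{t',t}$ equal $\ell_t$ on $(-\infty,2]$
    and $\max(f_{t'},\ell_t)$ on $[0,\infty)$.
    Then $T_zf_{t,t+1}(y)\le f_{t+1}(y)$ for all $t,y\ge0$ and $z\in[-1,1]$.
  \end{itemize}
  Then $\P(S\ge Kx)\le f_{m+1}(x)$ for all $x>0$.
\end{lemma}

\begin{proof}
  By (a) and (b), the two descriptions of $f_{t',t}$ agree on $[0,2]$,
  the function $f_{t',t}$ is convex and nonnegative,
  and $f_{t',t}\le f_t$ on $[0,\infty)$.

  Put $Y_n:=1$ for $n\notin\{1,\dots,N\}$, and set
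  \[
    z_{n,i}:=\E(Y_n\mid\FFF_i),\qquad
    t_i:=(N-i)^+/K,\qquad
    D_i:=x-\E(S\mid\FFF_i)/K.
  \]
  Then $D_{1-K}=x$, $D_N=x-S/K$, and
  \begin{equation}\label{eq:increment}
    D_{i+1}-D_i=-\frac1K\sum_{n=i+1}^{i+K}(z_{n,i+1}-z_{n,i}).
  \end{equation}
  For $n\ge1$ and $y\ge0$ we have
  \begin{equation}\label{eq:renewal}
    T_{z_{n,n-K}}f_{t_n,t_{n-K}}(y)\le f_{t_{n-K}}(y):
  \end{equation}
  this is (c) if $n\le N$, and follows from $z_{n,n-K}=1$ if $n>N$.

  Let $\tau$ be the first $i\ge1-K$ with $D_i\le0$.
  For $i<\tau$ we will construct $\FFF_i$-measurable \emph{shares}
  $y_{n,i}\ge0$, $n=i+1,\dots,i+K$, whose average is $D_i$,
  starting from $y_{n,1-K}:=x$.
  Set
  \begin{equation}\label{eq:W}
    W_i:=\frac1K\sum_{n=i+1}^{i+K}T_{z_{n,i}}f_{t_n,t_i}(y_{n,i})
  \end{equation}
  for $i<\tau$, and $W_i:=1$ for $i\ge\tau$.
  We pass from $i<\tau$ to $i+1$ in four moves.

  \emph{Updating the forecasts.}
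  In \eqref{eq:W}, replace $z_{n,i}$ by $z_{n,i+1}$
  and $y_{n,i}$ by $y'_n:=y_{n,i}+z_{n,i}-z_{n,i+1}$,
  and call the result $W'$.
  The endpoints of the chords do not change,
  and the weights are affine in $z_{n,i+1}$.
  Hence $\E(W'\mid\FFF_i)=W_i$.
  By \eqref{eq:increment}, the average of the $y'_n$ is $D_{i+1}$.
  If $D_{i+1}\le0$, then $f_{t_n,t_i}\ge\ell_{t_i}$ gives
  $W'\ge\ell_{t_i}(D_{i+1})\ge1=W_{i+1}$.
  Otherwise we make the next three moves, none of which increases $W'$.

  \emph{Redistributing the shares.}
  Replace $y'_n$ by $y''_n:=\nu(y'_n)^+$,
  where $\nu\in(0,1]$ is chosen to preserve the average.
  The function $f_{t_n,t_i}(y)+k_{t_i}y$ is convex and equals 1 on $(-\infty,2]$.
  Therefore $T_zf_{t_n,t_i}(y)+k_{t_i}y$
  is nondecreasing in $y$ and constant on $(-\infty,0]$,
  so its value at $y''_n$ is at most its value at $y'_n$.
  The linear terms cancel when we sum over $n$.

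  \emph{Advancing the clock.}
  Replace $f_{t_n,t_i}$ by $f_{t_n,t_{i+1}}$, which is no larger on $[0,\infty)$.
  This does not increase a term whose chord lies over $[0,\infty)$.
  Any other chord lies over $(-\infty,2]$,
  and its term changes from $\ell_{t_i}(y''_n)$
  to $\ell_{t_{i+1}}(y''_n)\le\ell_{t_i}(y''_n)$.

  \emph{Opening a new forecast.}
  By convexity, the term with $n=i+1$ is now at least $f_{t_{i+1}}(y''_{i+1})$.
  Set $y_{i+1+K,i+1}:=y''_{i+1}$, and $y_{n,i+1}:=y''_n$ for the other $n$.
  By \eqref{eq:renewal}, the new term is no larger than the one it replaces.

  Thus $W_{i+1}\le W'$ in all cases, and $(W_i)$ is a nonnegative supermartingale.
  Also $W_{1-K}\le f_{t_{1-K}}(x)\le f_{m+1}(x)$,
  by \eqref{eq:renewal} for $n=1$ and by $z_{n,1-K}=1$ for $n\le0$.
  Hence $\P(S\ge Kx)\le\P(\tau\le N)\le\E W_N\le f_{m+1}(x)$.
\end{proof}

Condition (c) does not involve $K$.
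The next lemma removes the maximum from it.

\begin{lemma}\label{lem:chords}
  Suppose that (a) and (b) hold and each $f'_t$ is locally Lipschitz.
  Then (c) follows from these two conditions, required for all $t\ge0$.
  \begin{itemize}
  \item[(c1)]
    $T_zf_t(y)\le f_{t+1}(y)$ for all $y\ge0$ and $z\in[-1,1]$.
  \item[(c2)]
    Let $d:=f_{t+1}-\ell_{t+1}$.
    If $a>0$, $f_t(a)\le\ell_{t+1}(a)$, $y\in[a,a+2]$, and $d(y)=(y-a)d'(y)$, then
    \[
      \int_y^{a+2}(a+2-s)f''_{t+1}(s)\d s\le f_{t+1}(a+2)-f_t(a+2).
    \]
  \end{itemize}
\end{lemma}

\begin{proof}
  Consider the chord of $f_{t,t+1}$ over $[a,a+2]$.
  The function $e:=f_{t,t+1}-\ell_{t+1}$ is nonnegative and nondecreasing.
  If $e(a+2)=0$, the chord is part of $\ell_{t+1}\le f_{t+1}$.
  If $e(a)>0$, it is a chord of $f_t$, and (c1) applies.
  In the remaining case $e(a)=0<e(a+2)$, so that $a>0$, and we need $e(a+2)\le2I$,
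  where $I:=\inf_{a<y\le a+2}d(y)/(y-a)$.

  If the infimum is attained at $a+2$, this follows from $e\le d$.
  Otherwise there is $y\in[a,a+2)$ with $d(y)=(y-a)d'(y)$ and $d'(y)=I$.
  Indeed, if $d(a)>0$ we take an interior minimizer,
  and if $d(a)=0$, then $d'(a)=0$ and we take $y=a$.
  By Taylor's formula, the integral in (c2) equals $d(a+2)-2I$.
  The right-hand side of (c2) is $d(a+2)-e(a+2)$.
\end{proof}

We will estimate chords by the Hermite--Genocchi formula for second divided differences.
In our notation it reads
\begin{equation}\label{eq:HG}
  T_zf(y)-f(y)=\frac{1-z^2}{2}\int_0^1\E f''\bigl(y+\sqrt s\,(z+U)\bigr)\d s,
\end{equation}
where $U$ is uniform on $[-1,1]$.
Suppose that $f''$ is positive and log-concave on $[y-2,y+2]$,
and let $\lambda:=(\ln f'')'(y)$.
Then $f''(y+w)\le f''(y)e^{\lambda w}$ for $|w|\le2$.
Since $(1-z^2)\E e^{a(z+U)}\le e^{-z^2+az+a^2/6}\le e^{5a^2/12}$, we obtain
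\begin{equation}\label{eq:logconcave}
  T_zf(y)-f(y)\le\frac{f''(y)}{2}\int_0^1e^{5\lambda^2s/12}\d s.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\chi$ be the length of a standard Gaussian vector in $\R^3$.
  Set $\theta:=t+64$ and
  \[
    f_t(y):=\E\left(1-\frac{y}{8+\sqrt\theta\chi}\right)^+.
  \]
  Properties (a) and (b) are clear.
  Suppose for the moment that (c) holds.
  For $x>8$ and $\theta=m+65$, Lemma~\ref{lem:sharing} gives
  \[
    \P(S\ge Kx)
    \le\E\left(1-\frac{x-8}{\sqrt\theta\chi}\right)^+
    =2\bar\Phi\left(\frac{x-8}{\sqrt\theta}\right).
  \]
  The equality is the classical fact that $U\chi$ is standard Gaussian
  when $U$ and $\chi$ are independent.
  This yields \eqref{eq:one-sided},
  and applying it to both $(Y_n)$ and $(-Y_n)$ yields \eqref{eq:two-sided}.
  It remains to check (c1) and (c2).

  Write $v:=y-8$, $c:=\sqrt{2/\pi}$, and $\omega(s):=(1+8/s)^{-2}$.
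  The density of $\sqrt\theta\chi$ is $c\theta^{-3/2}s^2e^{-s^2/(2\theta)}$, and so
  \[
    f''_t(y)=c\theta^{-3/2}\frac{v^2}{y}e^{-v^2/(2\theta)}\quad(v>0),
    \qquad
    \partial_tf_t(y)=\frac c2\theta^{-3/2}yJ_\theta(v).
  \]
  Here $f''_t(y)=0$ for $v\le0$,
  and $J_\theta(v):=\E\bigl(\omega(\sqrt{2\theta\xi});\sqrt{2\theta\xi}>v\bigr)$
  for a standard exponential $\xi$.
  The function $J_\theta(v)$ is nondecreasing in $\theta$ and nonincreasing in $v$.
  Let $M:=\bar\Phi/\phi$.
  For $v>0$ and $r:=v/\sqrt\theta$ we have
  $\E(v^2+2\theta\xi)^{-1/2}=M(r)/\sqrt\theta$.
  The lack of memory of $\xi$ and Jensen's inequality give, for $s\ge0$,
  \begin{equation}\label{eq:J}
    e^{v^2/(2(\theta+s))}J_{\theta+s}(v)
    \ge\E\,\omega\bigl(\sqrt{v^2+2\theta\xi}\bigr)
    \ge\bigl(1+8M(r)/\sqrt\theta\bigr)^{-2}.
  \end{equation}
  As $M(1)<2/3$, we get $J_{64}(8)>0.36\,e^{-1/2}>0.218$, whence
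  \begin{equation}\label{eq:growth}
    f_{t+1}(y)-f_t(y)\ge0.218\,\frac c2(\theta+1)^{-3/2}y,
    \qquad 0\le y\le16.
  \end{equation}

  \emph{Condition (c2).}
  Since $f''_{t+1}(y)/v^2$ decreases in $v>0$, we have $d(y)\ge\frac v4d'(y)$.
  So the point $y$ in (c2) satisfies $y-a\ge v^+/4$.
  Put $w:=(a+2)-8$.
  If $w\le0$, the integral in (c2) vanishes.
  Otherwise its integrand is supported by an interval of length
  $\eta:=w-v^+\le2-v^+/4$.
  This gives $3\eta\le8-w$, and in particular $w\le8$.
  The integral is at most $\frac c2(\theta+1)^{-3/2}\eta^2w^2/(w+8)$, and
  \[
    \left(\frac{\eta w}{w+8}\right)^2
    \le\left(\frac{w(8-w)}{3(w+8)}\right)^2
    \le\left(\frac{24-16\sqrt2}{3}\right)^2<0.21.
  \]
  Now (c2) follows from \eqref{eq:growth} at the point $w+8$.

  \emph{Condition (c1) for $v\le3$.}
  By \eqref{eq:HG},
  \[
    T_zf_t(y)-f_t(y)
    \le\frac c2\theta^{-3/2}\frac{((v+2)^+)^2}{v+10}
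    \le\frac{25}{143}\,\frac c2\theta^{-3/2}y.
  \]
  Since $\frac{25}{143}(65/64)^{3/2}<0.18$, we can use \eqref{eq:growth} again.

  \emph{Condition (c1) for $v\ge3$.}
  The function $f''_t$ is log-concave on $(8,\infty)$,
  with $\lambda=2/v-1/y-v/\theta$.
  As $2/v-1/y\in[1/v,2/v]$, we have $\lambda^2\le4/v^2-2/\theta+v^2/\theta^2$.
  By \eqref{eq:logconcave}, it suffices to show that
  \begin{equation}\label{eq:goal}
    \ln\frac{2\partial_tf_{t+s}(y)}{f''_t(y)}\ge\frac5{12}\lambda^2s,
    \qquad s\in[0,1].
  \end{equation}
  The inequality $\int_r^\infty(s-r)^3\phi(s)\d s\ge0$
  says that $M(r)\le\frac{r^2+2}{r(r^2+3)}$.
  Hence
  \[
    1+\frac{8M(r)}{\sqrt\theta}\le\frac yv\left(1-\frac{8}{y(r^2+3)}\right),
  \]
  and by \eqref{eq:J} the left-hand side of \eqref{eq:goal} is at least
  \[
    -\frac{3s}{2\theta}+\frac{v^2s}{2\theta(\theta+1)}+\frac{16}{y(r^2+3)}.
  \]
  Furthermore,
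  \begin{equation}\label{eq:14}
    \frac{\theta}{2(\theta+1)}-\frac5{12}\ge\frac1{14}
    \qquad\text{for }\theta\ge64.
  \end{equation}
  So \eqref{eq:goal} follows from
  \[
    (r^2+3)\left(\frac53+\frac23r^2-\frac{r^4}{14}\right)\le\frac{16v^2}{v+8}.
  \]
  The second factor on the left is at most $29/9$, and it is negative for $r^2\ge12$.
  If $3\le v\le8$, then $r\le1$, and the inequality holds as $116/9<144/11$.
  If $v\ge8$, it holds as $15\cdot29/9<64$.
\end{proof}

\begin{remark}\label{rem:convex}
  Let $G$ be standard Gaussian.
  Combining Jensen's and Markov's inequalities for a convex $f\ge0$
  gives, in the limit, a bound on $\P(S\ge r\sqrt{KN})$
  no smaller than $\E f(G)/f(r)$.
  For $r=\E(G\mid G>\bar\Phi^{-1}(\epsilon))$ this ratio is at least $\epsilon$,
  again by Jensen's inequality.
  This $r$ is the mean of the Gaussian tail whose median is $q_\epsilon$,
  and so $r>q_\epsilon$ for $\epsilon\le1/2$;
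  for $\epsilon=0.05$, $r\approx2.06$.
\end{remark}

\begin{remark}
  The constants 65 and 8 were chosen to keep the proof short.
  Since $q_{\epsilon/2}\le\sqrt{2\ln(2/\epsilon)}$,
  the threshold in \eqref{eq:two-sided} is below that in \eqref{eq:Vovk}
  for all $\epsilon\in(0,1)$ once $m\ge100$.
  For small $m$, the convexity bounds from the introduction are better than ours.
  At $\epsilon=0.05$, \eqref{eq:one-sided} beats both of them for $m\ge650$.
\end{remark}

\begin{remark}
  The proof of Lemma~\ref{lem:sharing} bounds $\max_i\E(S\mid\FFF_i)$,
  and $\E(S\mid\FFF_i)$ is within $2K$ of the $i$th partial sum of \eqref{eq:S}.
  With $10K$ in place of $8K$,
  Theorem~\ref{thm:main} therefore holds for all the partial sums simultaneously.
\end{remark}

\section{A second-order statement and its optimality}
\label{sec:asymptotic}

The term $8K$ in \eqref{eq:one-sided} can be traded
for a logarithmic term under the square root.
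For a fixed $\epsilon$ and large $m$, this gives a smaller threshold.

\begin{theorem}\label{thm:second}
  For every $\gamma>2/9$ and $\epsilon_0\in(0,1)$ there is a constant $C$
  such that, for all $N\ge K$ and $\epsilon\in(0,\epsilon_0]$,
  \[
    \P\left(S\ge q_\epsilon\sqrt{K\bigl(N+\gamma K\ln(N/K)+CK\bigr)}\right)\le\epsilon.
  \]
\end{theorem}

Neither $q_\epsilon$ nor $2/9$ can be decreased, at any level and for any horizon.

\begin{proposition}\label{prop:lower}
  Let $0\le\gamma<2/9$ and $\epsilon\in(0,1)$.
  There is $m_0$ such that, whenever $N\ge m_0K$,
  every atomless probability space carries $Y_1,\dots,Y_N$ with values in $[-1,1]$
  for which, under the filtration they generate,
  \[
    \P\left(S\ge q_\epsilon\sqrt{K\bigl(N+\gamma K\ln(N/K)\bigr)}\right)>\epsilon.
  \]
\end{proposition}

These two results give \eqref{eq:answer};
both are proved in Appendix~\ref{app:proofs}.
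Our lower bounds use Vovk's blocks \cite[Proposition~5]{Vovk}.
Given $X_1,\dots,X_{\lfloor m\rfloor}$,
set $Y_n:=X_{\lceil n/K\rceil}$ for $n\le K\lfloor m\rfloor$ and $Y_n:=0$ afterwards.
Under the generated filtration,
\begin{equation}\label{eq:blocks}
  S=K\sum_{i=1}^{\lfloor m\rfloor}\bigl(X_i-\E(X_i\mid X_1,\dots,X_{i-1})\bigr).
\end{equation}
Vovk takes the $X_i$ to be independent fair signs.
In Proposition~\ref{prop:lower} they are biased signs, stopped at the threshold.
With $t$ blocks to go and a distance $Ky$ to cover,
the mean of the next sign is about $\frac13(1/y-y/t)$.

The two-sided problem has a slightly different limit.
For a standard Brownian motion $B$, let
\[
  \Psi(r):=\P\Bigl(\max_{t\le1}|B_t|\ge r\Bigr)
  =4\sum_{j\ge0}(-1)^j\bar\Phi((2j+1)r).
\]
Kato \cite{Kato} obtained this limit for $K=1$ and zero forecasts.

\begin{proposition}\label{prop:two-sided}
  For each $r>0$, the supremum of $\P(|S|\ge r\sqrt{KN})$
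  over all filtered probability spaces and all $(Y_n)$
  tends to $\Psi(r)$ as $N/K\to\infty$, uniformly in $K$.
\end{proposition}

In the limit, the worst-case probability in \eqref{eq:two-sided}
is thus at least $\epsilon-4\bar\Phi(3q_{\epsilon/2})$,
which exceeds $\epsilon-10^{-8}$ for $\epsilon\le0.1$.

\begin{proof}[Proof of Proposition~\ref{prop:two-sided}]
  For the lower bound, let the $X_i$ in \eqref{eq:blocks} be fair signs
  until their sum leaves $(-r\sqrt m,r\sqrt m)$, and zero from then on.
  Donsker's theorem gives the limit $\Psi(r)$.

  For the upper bound, set $L:=\lceil m^{1/3}\rceil$
  and observe the martingale $\E(S\mid\FFF_i)/K$ every $LK$ steps,
  starting from $i=1-K$.
  It goes from 0 to $S/K$ in at most $(m+1)/L+1$ increments $\xi_j$.
  By \eqref{eq:increment}, each $\xi_j$ is an average over the $K$ residue classes of $n$.
  Each class contributes at most $L+1$ consecutive martingale differences,
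  bounded by 2 and of conditional variance at most 1.
  Hence $|\xi_j|\le2(L+1)$ and $\E(\xi_j^2\mid\xi_1,\dots,\xi_{j-1})\le L+1$.

  By Skorokhod's embedding \cite[Theorem~A.1]{Hall/Heyde},
  the $\xi_j$ can be realized as increments of $B$ over consecutive random intervals.
  Their lengths $\tau_j$ have the same conditional means as the $\xi_j^2$,
  and $\E\tau_j^2=O(\E\xi_j^4)=O(L^3)$.
  The conditional means add up to at most $(1+o(1))m$,
  and the sum of the conditionally centred $\tau_j$ has variance $O(mL^2)=o(m^2)$.
  So, for any $\delta>0$, $\sum_j\tau_j\le(1+\delta)m$ with probability tending to 1,
  and $\P(|S|\ge r\sqrt{KN})\le\Psi(r/\sqrt{1+\delta})+o(1)$.
  Let $\delta\to0$.
\end{proof}

\section{A consequence for decision making}
\label{sec:decision}

We adopt the setting of \cite[Section~4]{Vovk}.
A strategy $A$ chooses at step $n$ an $\FFF_n$-measurable element $A_n$
of a measurable space $(\mathbf D,\mathcal D)$ and loses $\lambda_n(A_n)$.
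The loss function $\lambda_n:\Omega\times\mathbf D\to[0,1]$
is $\FFF_{n+K}\times\mathcal D$-measurable,
and $\Loss_N(A):=\sum_{n=1}^N\lambda_n(A_n)$.
A strategy $A^*$ is \emph{Bayesian} if
$\E(\lambda_n(A^*_n)\mid\FFF_n)\le\E(\lambda_n(A_n)\mid\FFF_n)$ a.s.\ for all $n$ and $A$.

\begin{corollary}
  If $A^*$ is Bayesian, then for every strategy $A$ and every $\epsilon\in(0,1)$,
  \[
    \P\left(\Loss_N(A^*)-\Loss_N(A)\ge q_\epsilon\sqrt{K(N+65K)}+8K\right)\le\epsilon.
  \]
  The threshold of Theorem~\ref{thm:second} can also be used,
  under the conditions of that theorem.
\end{corollary}

\begin{proof}
  The variables $Y_n:=\lambda_n(A^*_n)-\lambda_n(A_n)$ lie in $[-1,1]$
  and are adapted to the filtration $(\FFF_{n+K})$.
  Their forecasts $\E(Y_n\mid\FFF_n)$ are nonpositive,
  so the difference of the losses is at most $S$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the worst case, the error of predicting $K$ steps ahead
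behaves like the maximum of Brownian motion run for time $KN+\frac29K^2\ln(N/K)$.
The following problems are not settled here:
\begin{itemize}
\item
  compute the worst-case probability for finite $N/K$,
  or at least reduce the constants 65 and 8;
\item
  decide whether the remainder $o(K\ln(N/K))$ in \eqref{eq:answer} is $O(K)$;
\item
  find the second-order term in Proposition~\ref{prop:two-sided}.
\end{itemize}

\begin{thebibliography}{9}
\bibitem{Dzindzalieta}
  Dainius Dzindzalieta.
  Random walks maximizing the probability to visit an interval.
  arXiv:1305.6735, 2013.
\bibitem{Hall/Heyde}
  Peter Hall and Christopher~C. Heyde.
  \emph{Martingale Limit Theory and Its Application}.
  Academic Press, New York, 1980.
\bibitem{Hoeffding}
  Wassily Hoeffding.
  Probability inequalities for sums of bounded random variables.
  \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
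\bibitem{Janson}
  Svante Janson.
  Large deviations for sums of partly dependent random variables.
  \emph{Random Structures and Algorithms}, 24:234--248, 2004.
\bibitem{Kato}
  Go Kato.
  A tight bound of tail probabilities for a discrete-time martingale
  with uniformly bounded jumps.
  arXiv:1905.06003, 2019.
\bibitem{Osekowski}
  Adam Osekowski.
  \emph{Sharp Martingale and Semimartingale Inequalities}.
  Birkh\"auser, Basel, 2012.
\bibitem{Pinelis}
  Iosif Pinelis.
  On normal domination of (super)martingales.
  \emph{Electronic Journal of Probability}, 11:1049--1070, 2006.
\bibitem{Storopoli}
  Jose Storopoli.
  Sharp tail bounds for adapted sums in terms of their compensators.
  arXiv:2612.33035, 2026.
\bibitem{Vovk}
  Vladimir Vovk.
  A law of large numbers for predicting several steps ahead.
  arXiv:2508.17507, 2025 (version of April 2026).
\end{thebibliography}

\appendix
\section{Validity and optimality of the coefficient \texorpdfstring{$2/9$}{2/9}}
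\label{app:proofs}

We treat in parallel the \emph{upper case} $\gamma>2/9$
and the \emph{lower case} $0<\gamma<2/9$.
In the first we construct functions satisfying (c1),
and in the second functions satisfying the reverse inequality for a suitable $z$.
We choose, in this order, a function $\Gamma$, a large $y_0$, and a large $t_0$.
All $o(\cdot)$ terms in the construction refer to $\theta\to\infty$.

For $y,\theta>0$, we now write $r:=y/\sqrt\theta$ and
\[
  u=u_\theta(y):=2\bar\Phi(r),\qquad
  h=h_\theta(y):=\partial_\theta u=\tfrac12u''=r\phi(r)/\theta.
\]
Primes denote derivatives in $y$, except on functions of one variable. We have
\begin{equation}\label{eq:h}
  \lambda:=\frac{h'}h=\frac1y-\frac y\theta,\qquad
  \frac{h''}h=\frac{2\partial_\theta h}{h}=\frac{r^2-3}\theta,\qquad
  \partial_\theta\ln u\ge\frac{r^2}{2\theta},
\end{equation}
where the inequality follows from $\bar\Phi(r)\le\phi(r)/r$.

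\subsection*{The correction term}

Set
\[
  \LLL\Gamma:=\frac12\Gamma''+\left(\frac1r-\frac r2\right)\Gamma',\qquad
  p(r):=\theta\left(\frac{\lambda^2}9-\frac{h''}{6h}\right)
  =\frac1{9r^2}+\frac5{18}-\frac{r^2}{18}.
\]
For $\Gamma_\kappa(r):=-\kappa\ln r-r^2/18$, a direct calculation gives
\begin{equation}\label{eq:two-ninths}
  \LLL\Gamma_\kappa+p=\frac29+\frac12\left(\kappa-\frac29\right)(1-r^{-2}).
\end{equation}
This identity is the origin of the coefficient $2/9$.

In the upper case, let $\delta:=(\gamma-2/9)/2$ and $\kappa:=2/9+\delta$.
Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$.
For a large $R\ge2$, define $\Gamma$ by
$\Gamma'(r):=(1-\psi(r/R)^2)\Gamma'_\kappa(r)$ and $\Gamma=0$ on $[2R,\infty)$.
Then
\[
  \LLL\Gamma+p=(1-\psi^2)(\LLL\Gamma_\kappa+p)+\psi^2p-\psi\psi'\Gamma'_\kappa/R.
\]
For $r\ge R$, the last two terms add up to at most $-\psi^2R^2/20+O(\psi)\le O(R^{-2})$.
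Fix $R$ making this at most $\delta/2$.
By \eqref{eq:two-ninths},
\begin{equation}\label{eq:Gamma-upper}
  \gamma-\LLL\Gamma-p\ge\frac\delta2(1+r^{-2}),\qquad r>0.
\end{equation}

In the lower case, let $\delta:=(2/9-\gamma)/221$, $\kappa:=2/9-\delta$,
and $\Gamma:=\Gamma_\kappa-\delta r^6$.
Since $\LLL r^6=21r^4-3r^6\le220-r^6/2$,
\begin{equation}\label{eq:Gamma-lower}
  \gamma-\LLL\Gamma-p\le-\frac\delta2(r^6+r^{-2}),\qquad r>0.
\end{equation}

In both cases, put $H:=h\Gamma(r)$ and $g_\theta:=u+H$.
By \eqref{eq:h},
\begin{equation}\label{eq:H}
  \partial_\theta H-\tfrac12H''=-h\,\LLL\Gamma/\theta.
\end{equation}

\subsection*{Away from the barrier}

Let $\theta(t):=t+t_0+\gamma\ln(t+t_0)$,
and abbreviate $\theta:=\theta(t)$ and $\theta_+:=\theta(t+1)$.
Then $\theta_+-\theta=1+\gamma/\theta+O(\theta^{-2}\ln\theta)$.
Put $\mu:=1/y+y/\theta\ge2/\sqrt\theta$ and $b:=1+r^6$, and suppose $\mu\le1/10$.
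Changing $y$ and $\theta$ by at most 2 then changes $h$, $\mu$, and $b$ by bounded factors.
Differentiation gives $\partial_y^kh=O(\mu^kh)$ for $k\le4$, and
\[
  H'',\ \partial_\theta H=O(\mu^2bh),\qquad
  H''',\ \partial_\theta^2H=O(\mu^3bh);
\]
for $r\le1$, the factor $\ln r$ is absorbed by a spare power of $1/r$.

The displacement $\sqrt s(z+U)$ in \eqref{eq:HG}, with $s$ uniform on $[0,1]$,
has mean $2z/3$ and second moment $(1+3z^2)/6$.
Taylor's formula therefore yields
\begin{align*}
  \frac{T_zg_\theta-g_\theta}h
  &=(1-z^2)\left(1+\frac{2z\lambda}3+\frac{(1+3z^2)h''}{12h}+\frac{H''}{2h}\right)
  +O(\mu^3b),\\
  \frac{g_{\theta_+}-g_\theta}h
  &=1+\frac\gamma\theta+\frac{h''}{4h}+\frac{\partial_\theta H}h+O(\mu^3b).
\end{align*}
Subtracting and using \eqref{eq:H}, we obtain
\begin{equation}\label{eq:expansion}
  \frac{g_{\theta_+}-T_zg_\theta}h
  =\frac{\gamma-\LLL\Gamma-p}\theta+\left(z-\frac\lambda3\right)^2
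  +O\bigl((z^2\mu+\mu^3)b\bigr).
\end{equation}
The implied constant depends only on $\gamma$ and $\Gamma$.
To control the remainder, note that $z^2\le2(z-\lambda/3)^2+\mu^2$
and that, for $r\le\theta^{1/7}$,
\[
  \mu^3b\le16\,(y^{-1}+\theta^{-1/14})\,(r^6+r^{-2})/\theta.
\]
In the upper case we use \eqref{eq:expansion} only for $r\le3R$, where $b$ is bounded.
By \eqref{eq:Gamma-upper} and \eqref{eq:Gamma-lower},
we can fix $y_0\ge20$ such that, for $y\ge y_0$ and large $t_0$,
\begin{align}
  g_{\theta_+}-T_zg_\theta&\ge\frac{\delta h}{8\theta}(1+r^{-2})
  &&\text{(upper case, $r\le3R$, all $z$)},\label{eq:bulk-upper}\\
  T_{\lambda/3}\,g_\theta-g_{\theta_+}&\ge\frac{\delta h}{8\theta}(1+r^{-2})
  &&\text{(lower case, $r\le\theta^{1/7}$)}.\label{eq:bulk-lower}
\end{align}
We call the common right-hand side the \emph{margin}.
In the upper case we also take $y_0$ and $t_0$ so large that $y_0\ge\kappa+4$
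and that $g''_\theta\ge h$ and $\partial_\theta g_\theta\ge h/2$ for all $y\ge y_0$.

\subsection*{Near the barrier}

Let $y_1:=y_0+2$ and $\beta:=\phi(0)\theta^{-3/2}$.
Let $G_\theta$ be the continuously differentiable function on $\R$
that equals $g_\theta$ on $[y_1,\infty)$ and satisfies, for $y<y_1$,
\[
  G''_\theta(y)=
  \begin{cases}
    \frac25\beta y\,\mathbf 1_{\{y>4\}}&\text{in the upper case},\\
    4\beta y^+&\text{in the lower case}.
  \end{cases}
\]
Set $Z_\theta:=G_\theta(0)$ and $F_\theta:=G_\theta/Z_\theta$.

For $y$ in a compact subset of $(0,\infty)$, expanding in $r$ gives
\begin{equation}\label{eq:local}
  g_\theta(y)=1-\sigma y+\beta\left(\frac{y^3}3-\kappa y\ln y\right)
  +O(\theta^{-5/2}\ln\theta),
\end{equation}
where $\sigma:=2\phi(0)\theta^{-1/2}-\beta(\frac\kappa2\ln\theta+\mathrm{const})$.
This expansion can be differentiated in $y$ with the same remainder,
and in $\theta$ with an extra factor $1/\theta$.
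On $[0,y_1]$,
\[
  G_\theta(y)=g_\theta(y_1)+(y-y_1)g'_\theta(y_1)+\int_y^{y_1}(s-y)G''_\theta(s)\d s.
\]
The term $\sigma$ cancels at $y=0$, so
\begin{equation}\label{eq:Z}
  Z_\theta=1+O(\theta^{-3/2}),\qquad\partial_\theta Z_\theta=O(\theta^{-5/2}).
\end{equation}
On $[0,y_1+2]$ we also get $F'_\theta=-(1+o(1))\sigma$
and $\partial_\theta F'_\theta=(1+o(1))\beta$.
Since $F_\theta(0)=1$, it follows that, uniformly in $y\in[0,y_1+2]$,
\begin{equation}\label{eq:F-growth}
  \partial_\theta F_\theta(y)=(1+o(1))\beta y,\qquad
  F_{\theta_+}(y)-F_\theta(y)=(1+o(1))\beta y.
\end{equation}

We claim that, for large $t_0$,
the left-hand sides of \eqref{eq:bulk-upper} and \eqref{eq:bulk-lower}
stay nonnegative when $g$ is replaced by $F$.
First let $y\ge y_1+2$.
In the stated ranges $g_{\theta_+}=O(\theta h/r)$, so \eqref{eq:Z} gives
\[
  Z_\theta(F_{\theta_+}-T_zF_\theta)=g_{\theta_+}-T_zg_\theta+O(\theta^{-3/2}h/r).
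\]
The remainder is $O(\theta^{-1/2})$ times the margin.
Next let $y_0\le y\le y_1+2$, where the margin is of exact order $\beta$.
By \eqref{eq:local}, $g''_\theta=\beta(2y-\kappa/y+o(1))$.
So on $[y_0-2,\infty)$ we have $G''_\theta\le g''_\theta$ in the upper case
and $G''_\theta\ge g''_\theta$ in the lower case.
By \eqref{eq:HG}, replacing $T_zg_\theta-g_\theta$ by $T_zG_\theta-G_\theta$ can only help.
Dividing by $Z_\theta$, and replacing $g_{\theta_+}-g_\theta$ by $F_{\theta_+}-F_\theta$,
cost $o(\beta)$ by \eqref{eq:local}--\eqref{eq:F-growth}.
This proves the claim.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
  We check the conditions of Lemmas~\ref{lem:sharing} and~\ref{lem:chords}
  for $f_t:=F_{\theta(t)}$ in the upper case, with $t_0$ large.
  The function $F_\theta$ is convex, affine on $(-\infty,4]$, and tends to 0 at infinity,
  which gives (a).
  Property (b) follows from \eqref{eq:F-growth} for $y\le y_1$.
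  For $y\ge y_1$ it follows from $\partial_\theta g_\theta\ge h/2$
  and $g_\theta\,\partial_\theta Z_\theta=O(\theta^{-3/2}h/r)=o(h)$.

  \emph{Condition (c1).}
  The claim covers $y\ge y_0$ with $r\le3R$.
  For $0\le y\le2$ we have $T_zF_\theta=F_\theta$.
  For $2\le y\le y_0$, \eqref{eq:HG} gives
  $T_zF_\theta-F_\theta\le(1+o(1))\beta(y+2)/5$,
  which is less than the increment in \eqref{eq:F-growth}.
  Finally, let $r\ge3R\ge6$, so that $g=u$ at all the points involved.
  Here $\lambda^2\le r^2/\theta$, and \eqref{eq:14} gives
  \[
    \ln\frac{h_{\theta+s}}{h_\theta}
    \ge-\frac{3s}{2\theta}+\frac{r^2s}{2(\theta+1)}
    \ge\frac5{12}\lambda^2s,\qquad s\in[0,1].
  \]
  As $h$ is log-concave in $y$,
  \eqref{eq:logconcave} shows that $T_zu_\theta\le u_{\theta+1}$.
  By \eqref{eq:h}, $u_{\theta_+}/u_{\theta+1}\ge1+\gamma\theta^{-2}$,
  which exceeds $Z_{\theta_+}/Z_\theta$ by \eqref{eq:Z}.
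  Hence $T_zF_\theta\le F_{\theta_+}$.

  \emph{Condition (c2).}
  The convex function $f_t-\ell_{t+1}$ vanishes at 0.
  By \eqref{eq:F-growth}, its value at 8 is
  \[
    \beta\left(\frac25\int_4^8(8-s)s\d s-8+o(1)\right)
    =\beta\left(\frac{256}{15}-8+o(1)\right)>0.
  \]
  So only $a<8$ can occur in (c2).
  The integral there is then at most $(\frac45+o(1))\beta(a+2)$,
  and \eqref{eq:F-growth} applies.

  Lemma~\ref{lem:sharing} now gives $\P(S\ge Kx)\le F_\theta(x)$
  with $\theta=\theta(m+1)\le m+\gamma\ln m+C_1$ for some constant $C_1$.
  Let $\theta_*:=m+\gamma\ln m+C$, where $C\ge C_1$,
  and let $x:=q_\epsilon\sqrt{\theta_*}$.
  We may assume $q_{\epsilon_0}\sqrt{t_0}\ge y_1$, so that $x\ge y_1$.
  As $\Gamma$ is bounded on $[q_{\epsilon_0},\infty)$ and vanishes beyond $2R$,
  we have $F_\theta(x)\le e^{C_2/\theta}u_\theta(x)$,
  where $C_2$ depends only on $\gamma$ and $\epsilon_0$.
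  By \eqref{eq:h},
  \[
    \ln\frac{u_{\theta_*}(x)}{u_\theta(x)}
    \ge\frac{x^2}2\left(\frac1\theta-\frac1{\theta_*}\right)
    \ge\frac{q_{\epsilon_0}^2(C-C_1)}{2\theta}.
  \]
  For $C:=C_1+2C_2/q_{\epsilon_0}^2$ we conclude that
  $F_\theta(x)\le u_{\theta_*}(x)=\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
  Write $\gamma_0$ for the coefficient in the proposition,
  and apply the lower case to some $\gamma\in(\gamma_0,2/9)$.
  Set $f_j:=\max(F_{\theta(j)},0)$ for $j=0,1,\dots$.
  For $y\ge0$ and $\theta=\theta(j)$, define
  \[
    z_j(y):=
    \begin{cases}
      (1-y)^+&\text{if }y<y_0,\\
      \lambda/3&\text{if $y\ge y_0$ and $r\le\theta^{1/7}$},\\
      0&\text{otherwise}.
    \end{cases}
  \]
  Then $y+z_j(y)-1\ge0$, and we claim that, for large $t_0$,
  \begin{equation}\label{eq:sub}
    T_{z_j(y)}f_j(y)\ge f_{j+1}(y).
  \end{equation}
  In the first range, \eqref{eq:HG} gives
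  $T_zG_\theta-G_\theta=2\beta(1-z^2)(y+2z/3)\ge\frac43\beta y$,
  which suffices by \eqref{eq:Z} and \eqref{eq:F-growth}.
  The second range is covered by \eqref{eq:bulk-lower} for $F$.
  In the third, $f_{j+1}(y)=0$,
  because $g_\theta\le\phi(r)(2/r-\delta r^7/\theta)$ for all $\theta$ and $r\ge1$.
  This also shows that $f_0$ has bounded support in $[0,\infty)$.

  Next, $f_0(y)<1$ for $y>0$.
  On $[0,y_1]$ this holds since $F'_\theta<0$.
  For $y\ge y_1$ and $r\le1$, we have $u\le1-r/2$, while $H$ and $Z_\theta-1$ are $o(r)$.
  For $r\ge1$, we have $H<0$ and $u<1/2$.
  As $f'_0(0)<0$, there is $c_0>0$
  such that $f_0(y)\le1-c_0y$ for all $y\ge0$ with $f_0(y)>0$.

  We now construct signs $X_i$.
  Start at a distance $x>0$.
  At each step, choose the conditional mean $z$ of the next sign $X_i$
  and move from the current distance $y$ to $y-(X_i-z)$.
  At distance 0 always choose $z=1$, so that the distance stays 0.
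  During the first $j$ steps use $z_{j-1},\dots,z_0$.
  By \eqref{eq:sub}, the resulting distance $y\ge0$ satisfies $\E f_0(y)\ge f_j(x)$.

  Then use one step to move to one of the two neighbouring even integers,
  and up to $j_0-1$ fair signs to try to reach 0.
  If $f_0(y)>0$, this fails with probability at most $\frac y2\pi(j_0)$,
  where $\pi(j_0)\to0$ as $j_0\to\infty$ by the recurrence of the simple random walk.
  Fix $j_0$ with $\pi(j_0)\le2c_0$.
  The chance of reaching 0 from any $y\ge0$ is then at least $f_0(y)$.

  Take $j:=\lfloor m\rfloor-j_0$.
  By \eqref{eq:blocks}, $\P(S\ge Kx)\ge F_\theta(x)$,
  where $\theta=\theta(j)=m+\gamma\ln m+O(1)$.
  For $x:=q_\epsilon\sqrt{m+\gamma_0\ln m}$,
  \[
    F_\theta(x)=u_\theta(x)+O(1/m)
    =\epsilon+(\gamma-\gamma_0+o(1))\,q_\epsilon\phi(q_\epsilon)\frac{\ln m}m.
  \]
  This exceeds $\epsilon$ for all large $m$, and none of the estimates involves $K$.
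\end{proof}
\end{document}
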